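# Globally Optimal ℓ1-Regularized Deep Nets in Sparse Gaussian Regression: Lasso Rates, Exact Collapse, and a Curse of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

On small climate datasets, weighted Lasso has been found to predict better than deep ReLU networks (Deep nets) with an ℓ1 penalty. We ask whether such a gap persists when the networks are trained to global optimality, and show that the answer depends on how the norm enters the objective. Consider Gaussian covariates and noise, and an $s$-sparse linear signal satisfying a compatibility condition. If an $L$-layer network is penalized by the $L$-th power of its weighted ℓ1 norm, every global minimizer obeys a fast, Lasso-type error bound, whatever the widths. For unit weights, a well-conditioned design and a penalty at the noise level, the in-sample squared error is $O(s(\log p+L\log n)/n)$. If the signal is strong enough, exactly one unit per layer survives, and the network is a clipped weighted Lasso fit with a few responses altered. The usual additive penalty behaves differently. With one relevant covariate among $p=n^\gamma$ independent ones, $\gamma\ge2$, its best in-sample squared error over all penalty parameters has exact order $(\log p/n)^{1/L}$. When $\gamma$ is large in terms of $L$, its test error is equally slow, up to logarithms.

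## Introduction

He et al. (2019) predicted land temperature from sea surface temperature using a Lasso whose weights grow with distance from the target. This model was more accurate than the Deep nets they tried, the best of which usually had eight hidden layers and an ℓ1 penalty. It was also easier to interpret, since the networks placed weight on every ocean location. They traced the gap to overfitting and called for more work on Deep nets in small-sample science.

Their findings raise a basic question. A ReLU network can represent every Lasso fit, and its first layer can carry the same spatial weights. Is there a statistical price for offering the data all the other networks as well? General bounds for ℓ1-regularized Deep nets cannot tell us: they give squared error of order $n^{-1/2}$, while the Lasso attains $s\log p/n$.

We study global minimizers, which separates the quality of an objective from the quality of an optimizer. Let $\|W\|$ be the weighted ℓ1 norm of a network with $L$ weight matrices. Penalizing $\|W\|$ and penalizing $\|W\|^L$ both select points on the same constrained regularization path. Only the second penalty can always reach the good ones.

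We make three contributions.

1. For Gaussian data under a compatibility condition, the penalty $\|W\|^L$ gives the fast error bound of weighted Lasso. The widths play no role, and depth adds $L\log n$ to the usual $\log p$ (Theorem 1).
2. Under an additional signal strength condition, every global minimizer collapses to one unit per layer (Theorem 2). With the other parameters fixed and $p$ polynomial in $n$, collapse survives nonlinear signals of size up to order $(\log n/n)^{1/3}$. This order is sharp (Proposition 1).
3. On a one-sparse Gaussian problem, the penalty $\|W\|$ has best in-sample rate $(\log p/n)^{1/L}$. A corresponding test error lower bound holds when $p$ is a large enough power of $n$ (Theorem 3). For wide networks on separated design points, an in-sample lower bound with exponent $O(1/L)$ holds for bounded nonconstant regression functions, and covers weight decay (Theorem 4).

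**Organization of the paper:** After reviewing earlier work, we state the error bound and the collapse theorem, and then the results on additive penalties. Two sections of proofs follow.

## Related work

Norm-based bounds for Deep nets were developed by Neyshabur, Tomioka, and Srebro (2015), Golowich, Rakhlin, and Shamir (2018), and Barron and Klusowski (2018). From these papers we borrow, respectively, the balancing of units, the peeling of layers inside an exponential moment, and the Markov chain on paths.

The closest work is Taheri, Xie, and Lederer (2021). Their scale-regularized estimator is essentially our objective (2), and they prove a squared error bound of order $n^{-1/2}$, up to logarithms. Schmidt-Hieber (2020) obtains faster rates by constraining the number of nonzero weights. The last step of our rate proof is the standard Lasso argument (Bickel, Ritov, and Tsybakov 2009).

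For one hidden layer, there are recovery guarantees for planted models (Wang et al. 2022; Li, Wang, and Ding 2023) and sparsity results for minimizers (Nakhleh and Nowak 2025; Del Grande, Brune, and Carioni 2026). We know of no earlier Lasso-rate or collapse theorem for noisy data at arbitrary depth and width.

Weight decay is known to make the solutions of deep linear networks jump as its parameter varies (Ziyin, Li, and Meng 2022). Our lower bounds quantify a statistical cost of the same concavity. They do not conflict with the near-minimax rates of Zhang and Wang (2023), which concern parallel architectures. Ng (2004) showed that rotation-invariant methods cannot exploit sparsity. Chatterji and Long (2022) showed that sparse linear interpolators generalize poorly, and we use their idea at the end of the proof of Theorem 3.

## Estimation Error Bound for Deep Nets

Write $\langle f,g\rangle_n=n^{-1}\sum_i f(x_i)g(x_i)$, and use the same notation for vectors. Sample averages are denoted by $P_n$. Expressions such as $E|f|$ and $P(|f|\ge B)$ refer to a fresh covariate. The letters $C,c$ denote positive absolute constants unless we say otherwise.

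Given weights $w_j\ge1$, put $\|\theta\|_w=\sum_jw_j|\theta_j|$. Weighted Lasso minimizes
$$\tfrac12\|y-b-X\theta\|_n^2+\mu\|\theta\|_w.\tag{1}$$

A network of depth $L\ge2$ computes $H_0=x$, $H_l=(W_lH_{l-1}+b_l)_+$ for $l<L$, and $f_W=W_LH_{L-1}+b_L$. Its hidden widths are arbitrary positive integers. Define
$$\|W\|=\sum_{i,j}w_j|W_{1,ij}|+\sum_{l\ge2}\sum_{i,j}|W_{l,ij}|,\qquad N(W)=(\|W\|/L)^L .$$
Biases are not penalized. We compare the objectives
$$\tfrac12\|y-f_W\|_n^2+\mu N(W),\tag{2}$$
$$\tfrac12\|y-f_W\|_n^2+\lambda\|W\|.\tag{3}$$
For positive $\mu,\lambda$ their minima exist. Indeed, the weights are bounded on sublevel sets, and the biases can then be taken bounded without changing the fitted values.

A *chain* is a network in which only one unit per hidden layer has nonzero weights. With large biases, a chain reproduces $b+X\theta$ on the sample at cost $N=\|\theta\|_w$. In a general network, choose in each hidden layer a unit with the largest outgoing ℓ1 norm. These units form the *spine*. The *spine vector* $\theta$ has as its $j$-th entry the product of the weights from input $j$ along the spine to the output.

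**Assumptions:** The rows $x_i$ of $X\in\mathbb R^{n\times p}$ are independent $N(0,\Sigma)$, with $\Sigma\succ0$ and $\Sigma_{jj}\le1$. The responses are
$$y_i=f^*(x_i)+m_i+\epsilon_i,\qquad f^*(x)=b^*+\langle\theta^*,x\rangle,$$
where $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$ and $\sigma>0$. We also require the following.

1. The vector $m$, which may hold any nonlinear signal, satisfies $\|m\|_n\le\nu\le\sigma$.
2. The vector $\theta^*\ne0$ has support $S$, and $\|\Delta_S\|_w\le\Psi\|\Delta\|_\Sigma$ whenever $\|\Delta_{S^c}\|_w\le3\|\Delta_S\|_w$. Here $\|\Delta\|_\Sigma^2=\Delta^T\Sigma\Delta$.
3. For a sufficiently large absolute constant $C_0$, we have $n\ge C_0\Psi^2\Lambda^2$ and $\mu\ge C_0\sigma\Lambda/\sqrt n$, where
$$\Lambda=\omega+\sqrt{L\log n},\qquad \omega=E\max_j|x^{(j)}|/w_j\le\sqrt{2\log 2p}.$$

Set $r=\mu\Psi+\nu$, $t=\|\theta^*\|_w$ and $\tau=\|\theta^*\|_\Sigma$. Note that $\Psi\ge1$ and $\tau\le t$.

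**Theorem 1.** *Under these assumptions, the following holds with probability at least $1-C/n$, simultaneously for all widths. Every global minimizer $\hat f$ of (2), with spine vector $\hat\theta$, satisfies*
$$\|\hat f-f^*\|_n\le Cr,\qquad E\min\{|\hat f-f^*|,\sigma\}\le Cr,\qquad \|\hat\theta-\theta^*\|_w\le Cr^2/\mu .$$

**Remark 1.** If $\Sigma\succeq\kappa I$, we may take $\Psi=\|w_S\|_2/\sqrt\kappa$. With unit weights, $\nu=0$ and the smallest allowed $\mu$, the squared error is at most $C\sigma^2|S|(\log p+L\log n)/(\kappa n)$. If $w_j\ge c\sqrt j$, as for distance weights on a planar grid, then $\omega$ is bounded and $p$ disappears.

**Theorem 2.** *Suppose in addition that, for a sufficiently small absolute constant $c_0$,*
$$r^3\le c_0\mu^2t,\qquad \Lambda^2\max\{r^2/\mu,\sqrt{\sigma r}\}\le c_0\tau.\tag{4}$$
*On the same event, every global minimizer of (2) is a chain. It computes $\hat b+\langle\hat\theta,x\rangle$ clipped to an interval, and $\|\hat\theta-\theta^*\|_\Sigma\le Cr$. Moreover, $(\hat b,\hat\theta)$ exactly minimizes (1), with the same $\mu$, for a response vector differing from $y$ in at most $C(1+nr^2/\tau^2)\log n$ entries.*

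**Remark 2.** Take unit weights, $\nu=0$, constant $\kappa$, the smallest allowed $\mu$, and $s$ nonzero coefficients of size at least $\sigma$. Then (4) holds once $n\ge Cs\Lambda^{10}$, and at most $C\Lambda^2\log n$ responses are altered.

The first condition in (4) allows a nonlinear signal of order $\mu^{2/3}$, far above the noise level $\mu$. The next result shows that this is where a second unit appears. It uses a problem that also serves for our lower bounds.

**The benchmark.** Take $\Sigma=I$, $w\equiv1$, $\sigma=1$, $f^*(x)=x^{(1)}$ and $p=\lceil n^\gamma\rceil$. Fix $\gamma\ge2$ and $L\ge2$, and let $n\to\infty$. Here $t=\tau=\Psi=1$.

**Proposition 1.** *In the benchmark, let $\mu=C_0\Lambda/\sqrt n$ and $m_i=A\mu^{2/3}(x_i^{(2)})_+$, and let the first hidden layer have at least two units. With probability tending to one, all global minimizers of (2) are chains if the constant $A$ is small enough, and none is a chain if $A$ is large enough.*

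## Additive Penalties: What Goes Wrong?

The penalty in (3) equals $\lambda LN^{1/L}$, so making a network large enough to memorize the noise is cheap. Any $\lambda$ that prevents memorization must also shrink the signal.

**Theorem 3.** *Consider the benchmark with $m=0$, and put $\delta=\sqrt{2\log p/n}$. With probability tending to one, the following hold simultaneously for all widths and all $\lambda>0$. The constants $c,C,\gamma_0$ depend only on $L$.*

*(a) Every global minimizer of (3) has $\|\hat f-f^*\|_n\ge c\,\delta^{1/L}$. For a suitable $\lambda$, every global minimizer has $\|\hat f-f^*\|_n\le C\delta^{1/L}$.*

*(b) If $\gamma\ge\gamma_0$, every global minimizer of (3) has $E\min\{|\hat f-f^*|,1\}\ge c\,\delta^{1/L}/\log p$.*

*(c) If $\|W\|$ is replaced by the sum of squared weights, every global minimizer has $\|\hat f-f^*\|_n\ge c$.*

**Remark 3.** On this problem, Theorem 1 bounds both errors of (2) by $C\delta$. With eight hidden layers, the squared in-sample rates of (2) and (3) are therefore $\log p/n$ and $(\log p/n)^{1/9}$. Validation cannot close the gap, because the lower bound holds for all $\lambda$ at once.

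For wide networks, the in-sample obstruction needs neither high dimension nor a linear signal.

**Theorem 4.** *Fix $\tau>0$. Let $x_1,\dots,x_n$ lie in the Euclidean unit ball, with first coordinates pairwise at least $n^{-3}$ apart. Let $y_i=f^*(x_i)+\epsilon_i$ with independent standard Gaussian noise, where $|f^*|\le1$ and the sample standard deviation of $f^*$ is at least $\tau$. Suppose that the first hidden layer has at least $n$ units, and take $q\in\{1,2\}$. For $n\ge n_0(\tau)$, with probability at least $1-C/n$, for all $L\ge2$ and $\lambda>0$, every global minimizer of $\frac12\|y-f_W\|_n^2+\lambda\sum|W_{l,ij}|^q$ satisfies*
$$\|\hat f-f^*\|_n\ge \frac{c\,n^{-10/L}}{\log n}-C\sqrt{\frac{\log n}{n}} .$$

**Remark 4.** At depth $L\ge\log n$, this excludes every polynomial in-sample rate.

## Analysis of the Power Penalty

Dividing $x^{(j)}$ by $w_j$, and multiplying its coefficients by $w_j$, reduces the problem to unit weights with variances at most one. We work in these coordinates.

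**Balanced networks.** At a global minimizer of (2) or (3), each hidden unit has equal incoming and outgoing ℓ1 norms. Otherwise, rescaling the unit would lower $\|W\|$ without changing $f$. If one of the two norms is zero, the unit can instead be deleted or absorbed into biases. We call such a network *balanced*. All its layers have norm $N^{1/L}$.

Let $\theta$ be its spine vector, and put $D=N-\|\theta\|_1$. Let $\Gamma$ be the sum of the absolute weight products over all input-output paths that leave the spine. The first lemma says that spending $D$ away from the spine buys only a second-order effect.

**Lemma 1.** *A balanced network with $N>0$ satisfies $\Gamma\le\min\{D/2,\,D^2/N\}$. If $D=0$, it is a chain.*

*Proof.* Divide all absolute weights by $N^{1/L}$. They now form a unit flow from the inputs to the output. Let $\pi(i)$ be the flow through hidden unit $i$. Draw a random path by choosing successive edges in proportion to their flows. It visits $i$ with probability $\pi(i)$. The absolute weight product of a path equals $N$ times its probability times $\prod_i\pi(i)$, where the product runs over its hidden units.

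Let $\alpha$ be the probability of leaving the spine. Then $\|\theta\|_1\le(1-\alpha)N$, so $\alpha\le D/N$. Every off-spine unit has $\pi(i)\le\min\{1/2,\alpha\}$. Hence $\Gamma\le N\alpha\min\{1/2,\alpha\}$. Finally, $D=0$ forces $\alpha=0$. ∎

If $N=0$, the network is constant and $\theta=0$, $D=\Gamma=0$.

**Decomposition along the spine.** For an interval $I$, put $\kappa_I(z)=\int_0^z1_I$. Compositions of such maps have the same form.

Treat the output as the spine unit of layer $L$. Let $A_l$ be the product of the spine weights after layer $l$, with $A_L=1$. Let $z_l(x)$ be $A_l$ times the change in the output of spine unit $l$ as the input moves from $0$ to $x$. Let $g_l(x)$ be $A_l$ times the change in what that unit receives from off-spine hidden units. Then $g_1=0$ and
$$z_0=\langle\theta,x\rangle,\qquad z_l=\phi_l(z_{l-1}+g_l)\quad(1\le l<L),\qquad f=f(0)+z_{L-1}+g_L,\tag{5}$$
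where $\phi_l=\kappa_{I_l}$ for a half-line $I_l$. Write $\phi_{L-1}\circ\cdots\circ\phi_1=\kappa_I$.

Put $z^*=\langle\theta^*,x\rangle$. Let $\mathcal V$ be the set of piecewise affine functions of $z^*$ with at most three pieces. Define $\mathcal U_1=\{\langle\beta,x\rangle:\|\beta\|_1\le1\}$, and let $\mathcal U_{l+1}$ be the symmetric convex hull of
$$\mathcal U_l\cup\{(u+v)_+-v_+:\ u\in\mathcal U_l,\ v\in\mathcal V\}.$$
By induction, every $u\in\mathcal U_l$ satisfies $|u(x)|\le\|x\|_\infty$ and $\|u\|_n\le\max_j\|X_j\|_n$, where $X_j$ is the $j$-th column of $X$.

**Lemma 2.** *We have $f-f(0)\in(\|\theta\|_1+\Gamma)\,\mathcal U_L$, and $g_l\in\Gamma_l\,\mathcal U_l$ with $\sum_l\Gamma_l=\Gamma$. With $\rho=\|\theta-\theta^*\|_1+\Gamma$, the error $h=f-f^*$ satisfies*
$$h=u+v,\qquad u\in\rho\,\mathcal U_L,\qquad v=f(0)-b^*+\kappa_I(z^*)-z^*\in\mathcal V.\tag{6}$$

*Proof.* The set $\mathcal V$ is closed under scaling and under adding constants. By induction with constant $v$, the change in the input to a unit of layer $l$ lies in $\mathcal U_l$ times the total absolute weight of the paths reaching it. This proves the first two claims, where $\Gamma_l$ collects the paths whose last off-spine unit is in layer $l-1$.

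Set $z_0^*=z^*$ and $z_l^*=\phi_l(z_{l-1}^*)\in\mathcal V$. Up to additive constants, $\phi_l(z)$ is $(z+b)_+$ or $-(b-z)_+$. Thus (5) gives, inductively,
$$z_l-z_l^*\in\Big(\|\theta-\theta^*\|_1+\sum_{k\le l}\Gamma_k\Big)\mathcal U_{l+1}.$$
Taking $l=L-1$ and adding $g_L$ proves (6). ∎

**Lemma 3.** *If $n\ge C_0\Lambda^2$, the following hold with probability at least $1-C/n$.*

*(i) $\max_j\|X_j\|_n\le2$, $\max_i\|x_i\|_\infty\le2\Lambda$, $\|\epsilon\|_n\le2\sigma$ and $\max_i|\epsilon_i|\le2\sigma\sqrt{\log n}$.*

*(ii) For all $\rho\ge0$ and $h\in\rho\,\mathcal U_L+\mathcal V$,*
$$|\langle\epsilon,h\rangle_n|\le C\sigma\big(\Lambda\rho+\sqrt{\log n}\,\|h\|_n\big)/\sqrt n.$$

*(iii) For all such $\rho,h$ and all $B>0$,*
$$\big|E\min\{|h|,B\}-P_n\min\{|h|,B\}\big|\le C\big(\Lambda\rho+B\sqrt{\log n}\big)/\sqrt n.$$

*(iv) For every half-line, the true and empirical probabilities that it contains $z^*$ are each at most twice the other plus $C\log n/n$.*

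*Proof.* Chevet's inequality gives $E\max_j\|X_j\|_2\le\sqrt n+\omega$, and Gaussian concentration yields (i). Part (iv) is the Vapnik–Chervonenkis relative deviation bound for half-lines.

Fix $a\in\mathbb R^n$ and let $\xi_i$ be independent random signs. We claim that, outside an event of probability $n^{-2}$ and the event $\max_i\|x_i\|_\infty>n$,
$$\sup_{u\in\mathcal U_{L+1}}\sum_i\xi_ia_iu(x_i)\le\|a\|_2\big(\omega+C\sqrt{L\log n}\big).\tag{7}$$

When $|u|\le n$, truncating $v$ to $[-n,n]$ does not change $(u+v)_+-v_+$. Order the sample by $z^*$. A truncated $v$ is affine in $z^*$ on each of at most nine consecutive blocks. Choosing the blocks and rounding the values at their ends gives a sup-norm $n^{-2}$-net of size $n^C$. Restricting $v$ to this net at every level moves each element of $\mathcal U_{L+1}$ by at most $L/n^2\le1/n$ on the sample. This changes the left side of (7) by at most $\|a\|_2$.

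Let $Z_l$ be the supremum over the restricted class at level $l$. We use the contraction inequality (Ledoux and Talagrand 1991, Eq. (4.20)): for convex increasing $F$ and 1-Lipschitz maps $\psi_i$ vanishing at zero,
$$EF\Big(\sup_{u\in T}\sum_i\xi_i\psi_i(u_i)\Big)\le EF\Big(\sup_{u\in T}\sum_i\xi_iu_i\Big).$$
Apply it conditionally on $X$, and sum over the net and the two signs. This gives $Ee^{\vartheta Z_{l+1}}\le n^CEe^{\vartheta Z_l}$ for $\vartheta>0$. The variable $Z_1$ has the law of $\|a\|_2\|x\|_\infty$. Hence
$$Ee^{\vartheta Z_{L+1}}\le n^{CL}\exp\big(\vartheta\omega\|a\|_2+\vartheta^2\|a\|_2^2/2\big),$$
and Markov's inequality proves (7).

For (ii), write $h=u+v$ and apply (7) conditionally with $a_i=|\epsilon_i|$. On the sample, $\mathcal V$ lies in a union of at most $(n+1)^2$ subspaces of dimension at most six. A union bound gives $|\langle\epsilon,v\rangle_n|\le C\sigma\sqrt{\log n/n}\,\|v\|_n$ for all $v$. Now use $\|v\|_n\le\|h\|_n+2\rho$.

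For (iii), scale so that $B=1$. Let
$$\chi(z)=\min\{|z|,1\}=1-(z+1)_++2z_+-(z-1)_+.$$
Then $\chi(u+v)-\chi(v)\in4\rho\,\mathcal U_{L+1}$, and the net above also covers the functions $\chi(v)$. By (7), the expected Rademacher average of the bounded class $\{\chi(h)\}$ is at most $C(\Lambda\rho+\sqrt{\log n})/\sqrt n$. Symmetrization and the bounded differences inequality give (iii) for fixed $\rho$, with failure probability $n^{-2}$. Take a union bound over $\rho=2^j/\Lambda$ with $1\le2^j\le2\sqrt n$. The classes increase with $\rho$, and the claim is trivial for larger $\rho$. ∎

The next lemma turns a small prediction error into information about the weights.

**Lemma 4.** *Let $f$ be balanced, and let $B>0$ satisfy $P(|h|\ge B)\le1/2$. Let $\iota$ be the conditional probability, given $|h|<B$, that some spine unit is inactive. There is a vector $\beta$ with*
$$\|\beta-(1-\iota)\theta\|_1\le\Gamma,\qquad\|\beta-\theta^*\|_\Sigma\le2B.$$
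*Consequently,*
$$N-t\ge(\rho+D)/4-3\Psi B.\tag{8}$$

*Proof.* Take $\beta=E[\nabla f\mid |h|<B]$. Almost everywhere, $\nabla f$ is the sum of the weight products along active paths, which gives the first bound.

Let $\tilde h$ be $h$ truncated to $[-B,B]$. Gaussian integration by parts gives $E[x\tilde h]=\Sigma\, E\nabla\tilde h$. By Bessel's inequality, $\|E\nabla\tilde h\|_\Sigma\le B$. Since $E\nabla\tilde h=P(|h|<B)(\beta-\theta^*)$, the second bound follows.

Put $\Delta=\beta-\theta^*$ and $D'=N-\|\beta\|_1$. By Lemma 1,
$$D'\ge D+\iota\|\theta\|_1-\Gamma\ge D/2+\iota\|\theta\|_1\ge\|\theta-\beta\|_1.$$
Thus $\rho+D\le\|\Delta\|_1+4D'$. Assumption 2 implies $\|\Delta_S\|_1\le\Psi\|\Delta\|_\Sigma+\|\Delta_{S^c}\|_1/3$ for every $\Delta$. Therefore
$$N-t\ge D'+\|\Delta_{S^c}\|_1-\|\Delta_S\|_1\ge D'+\tfrac12\|\Delta\|_1-3\Psi B,$$
which gives (8). ∎

**Proof of Theorem 1.** Work on the event of Lemma 3. Comparing $f=\hat f$ with a chain that reproduces $f^*$ on the sample gives
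$$\tfrac12\|h\|_n^2+\mu(N-t)\le\langle\epsilon+m,h\rangle_n.\tag{9}$$
The rest of the proof uses only (9) and the fact that $f$ is balanced.

Set $B=4\|h\|_n+C_1\Lambda\rho/\sqrt n+\mu$, with $C_1$ a large absolute constant. Lemma 3(iii) gives $E\min\{|h|,B\}\le B/2$, so Lemma 4 applies. Combining (8), (9) and Lemma 3(ii),
$$\tfrac12\|h\|_n^2+\tfrac\mu4(\rho+D)\le Cr\|h\|_n+3r^2+C(\sigma+\mu\Psi)\Lambda\rho/\sqrt n .$$
By Assumption 3, the last term is at most $\mu\rho/8$. Hence
$$\|h\|_n\le Cr,\qquad\rho+D\le Cr^2/\mu,\qquad B\le Cr.\tag{10}$$
The third bound uses $\Lambda r/(\mu\sqrt n)=\Lambda(\Psi+\nu/\mu)/\sqrt n\le1$. The test error bound follows from Lemma 3(iii) with truncation level $\sigma$. ∎

**Proof of Theorem 2.** *Step 1: the spine is linear at almost all sample points.* This step uses only the second condition in (4).

Put $\eta=\tau/(10\sqrt{\log n})$. By (10) and (4), $2\Lambda\rho\le\eta$, so $|u(x_i)|\le\eta$ in (6). View $v$ as a nonincreasing function of $z^*$, and let $J$ be the interval on which $|v|\le2\eta$. Then $P_n(z^*\notin J)\le\|h\|_n^2/\eta^2$. By Lemma 3(iv),
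$$P(z^*\notin J)\le C(r^2/\tau^2+1/n)\log n\le1/100.\tag{11}$$
In particular, $J\supset[-2\tau,2\tau]$.

The function $v$ has slope $-1$ outside $I$, so $J\setminus I$ has length at most $4\eta$. Thus $I$ contains $J$ shortened by $4\eta$ at each end, and $0$ is interior to $I$. For $z\in I$ we then have $\kappa_I(z)=z$. Each $\phi_l$ moves points weakly toward zero, so every $\phi_l$ is the identity on $I$.

Let $K$ index the samples whose $z^*$ lies outside $J$ shortened by $6\eta$ at each end. Shifting a Gaussian tail by $0.6/\sqrt{\log n}$ standard deviations increases its probability by at most a constant factor plus $1/n$. So (11) and Lemma 3(iv) give
$$|K|\le C(1+nr^2/\tau^2)\log n.$$
At every sample point, $|\langle\theta-\theta^*,x_i\rangle|+\sum_l|g_l(x_i)|\le\eta$. For $i\notin K$, all arguments of the $\phi_l$ in (5) therefore lie in the interior of $I$.

*Step 2: deleting the other units improves the objective.* Freeze the off-spine units at their values at $x=0$, absorb them into the biases, and rebalance. The resulting chain $f_0=f(0)+\kappa_I(\langle\theta,x\rangle)$ has cost $N-D$.

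Put $d=f-f_0$. By (5), $|d|\le\sum_l|g_l|$, so $\|d\|_n\le2\Gamma$. By Step 1, $d=\sum_lg_l$ at samples outside $K$. Lemma 3 and (4) now give
$$\langle\epsilon,d\rangle_n\le C\sigma\Lambda\Gamma\Big(\frac1{\sqrt n}+\frac{|K|\sqrt{\log n}}n\Big)\le Cr\Gamma .$$
Also $N\ge t-\rho\ge t/2$. Lemma 1, (10) and (4) then give $\Gamma\le2D^2/t\le Cr$. Since $f$ is a global minimizer,
$$\mu D\le\langle\epsilon+m-h,d\rangle_n+\tfrac12\|d\|_n^2\le Cr\Gamma\le\frac{CrD^2}{t}\le\frac{Cr^3}{\mu^2t}\,\mu D .$$
For small $c_0$ this forces $D=0$. Thus $f$ is a chain, and it equals $\hat b+\langle\theta,x\rangle$ clipped to $\hat b+I$, where $\hat b=f(0)$.

*Step 3: the coefficients.* We have $I\supset[-1.6\tau,1.6\tau]$ and $\|\theta\|_\Sigma\le\tau+\rho\le1.1\tau$. A fresh point is therefore clipped with probability at most $1/4$. It follows that $|\hat b-b^*+\langle\theta-\theta^*,x\rangle|<B$ with probability at least $1/4$. The bound on the Gaussian density gives $\|\theta-\theta^*\|_\Sigma\le4B\le Cr$.

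Finally, vary $(b,\theta)$ while fixing the clipping interval and the values $b+\langle\theta,x_i\rangle$ for $i\in K$. These functions are realized by chains of cost $\|\theta\|_1$. Near the minimizer, (2) equals a constant plus the convex objective (1) with the samples in $K$ omitted. Let $k_i$, $i\in K$, be Lagrange multipliers for the linear constraints, scaled as residuals. The optimality conditions are exactly those of (1) with $y_i$ replaced by $\hat b+\langle\hat\theta,x_i\rangle+k_i$ on $K$. ∎

**Proof of Proposition 1.** Write $\alpha=A\mu^{2/3}$ and $m(x)=\alpha(x^{(2)})_+$, so that we may take $\nu=2\alpha$. The second condition in (4) holds for large $n$. For small $A$ the first holds too, and Theorem 2 applies.

Suppose now that some minimizer $f$ is a chain. By (10) and (11), it is affine outside a set of probability $o(1)$. Let $c_1$ be the infimum of $E\min\{|\ell(x)-(x^{(2)})_+|,1\}$ over affine $\ell$. By rotation invariance, this expectation depends on three parameters. It is continuous and positive, and tends to one at infinity, so $c_1>0$.

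Apply Lemma 3(iii) to $h-m\in(\rho+\alpha)\,\mathcal U_L+\mathcal V$ at level $\alpha$. Since $\Lambda\rho/\sqrt n=O(\alpha^2)$, we get $\|h-m\|_n\ge(c_1-o(1))\alpha$.

Two first-layer units, with flows in the ratio $1:\sqrt\alpha$, reproduce $f^*+m$ on the sample at cost $(1+\sqrt\alpha)^2\le1+3\sqrt\alpha$. Comparison with this network, together with (8), (10) and Lemma 3(ii), gives
$$\tfrac12\|h-m\|_n^2\le3\mu\sqrt\alpha+\langle\epsilon,h-m\rangle_n-\mu(N-1)\le3\mu\sqrt\alpha+C\mu\alpha.$$
Hence $A^{3/2}\le6/c_1^2+o(1)$, which is false for large $A$. ∎

## Analysis of Additive Penalties

For $q\in\{1,2\}$, put $N_q=(\sum|W_{l,ij}|^q/L)^{L/q}$. The additive penalty is then $\lambda LN_q^{q/L}$. By the inequality of arithmetic and geometric means, $N_q$ is at least the product of the entrywise $\ell_q$ norms of the layers. Rescaling the layers achieves equality.

**Lemma 5.** *Let $f$ be a global minimizer with $N_q>0$. Suppose that some network of the same architecture interpolates $y$ with cost at most $QN_q$, where $Q>1$. Then*
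$$\langle y-f,f\rangle_n=q\lambda N_q^{q/L}\ge\frac{(q/L)\,\|y-f\|_n^2}{2(Q^{q/L}-1)}.$$

*Proof.* Multiply all weights by $a^{1/L}$ and the biases of layer $l$ by $a^{l/L}$. This multiplies both $f$ and $N_q$ by $a$. Differentiating the objective at $a=1$ gives the identity. Comparison with the interpolant gives $\frac12\|y-f\|_n^2\le\lambda LN_q^{q/L}(Q^{q/L}-1)$. ∎

In the other direction, $y=f^*+\epsilon$ gives
$$\langle y-f,f\rangle_n=\langle\epsilon,f^*\rangle_n+\langle\epsilon-f^*,h\rangle_n-\|h\|_n^2\le C\sqrt{\log n/n}+C\|h\|_n.\tag{12}$$
In the settings of Theorems 3 and 4, this inequality and $\|\epsilon\|_n\ge3/4$ hold with probability at least $1-C/n$.

**Proof of Theorem 4.** We may assume $\|h\|_n\le\min\{\tau/2,1/4\}$. Then $\|y-f\|_n\ge1/2$. Since $|f(x_i)-f(0)|\le\prod_l\|W_l\|_F\le N_q$, we also have $N_q\ge\tau/2$.

Piecewise linear interpolation in the first coordinate uses at most $n$ first-layer units. With the stated probability, their coefficients are at most $Cn^3\sqrt{\log n}$. Pass their sum through a chain with large biases. The cost is at most $Cn^{3+2/q}\sqrt{\log n}$, so $Q=n^{10/q}$ is admissible for large $n$. Now combine Lemma 5, (12), and $Q^{q/L}-1\le(q/L)Q^{q/L}\log Q$. ∎

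**Proof of Theorem 3.** Constants now depend on $L$, and all events used have probability tending to one. Note that $\Lambda/\sqrt n\le C\delta$.

We need the Gaussian quotient property (Foucart and Rauhut 2013, Chapter 11). For $p\ge2n$, with probability at least $1-e^{-cn}$, every $z\in\mathbb R^n$ equals $X\beta$ for some $\beta$ with
$$\|\beta\|_1\le C\|z\|_2/\sqrt{\log(ep/n)}.\tag{13}$$
In particular, a chain interpolates $y$ at cost $C/\delta$.

*Lower bounds in (a) and (c).* We may assume $\|h\|_n\le1/4$. Then $\|y-f\|_n\ge1/2$, and the sample standard deviation of $f$ is at least $1/2$.

For (a), $\|f-f(0)\|_n\le2N$ gives $N\ge1/4$. Apply Lemma 5 with $Q=C/\delta$, and then (12).

For (c), the nonzero singular values of $X$ lie in $[\sqrt p/2,2\sqrt p]$. Thus $\|f-f(0)\|_n\le2N_2\sqrt{p/n}$, while the minimum Euclidean norm linear interpolant costs at most $C\sqrt{n/p}$. The same argument applies with $Q=C$.

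*Upper bound in (a).* Let $G=\frac12\|\epsilon\|_n^2-\frac12\|y-f\|_n^2$. Comparison with $f^*$, and Lemma 3(ii) with $\rho\le N+1$, give
$$\lambda L(N^{1/L}-1)\le G\le\min\{1,\,C\delta(N+1)\}.\tag{14}$$
If $N\ge2$, this implies $c\lambda N^{1/L}\le C(\delta N)^{1/L}$. Taking $\lambda$ to be a large multiple of $\delta^{1/L}$ therefore forces $N<2$. Then $\lambda L(N^{1/L}-1)=\mu(N-1)$ for some $\mu\in[\lambda/2,L\lambda]$. So (9) holds, and (10) gives $\|h\|_n\le C\lambda$.

*Part (b), when $N<2$.* Comparison with the interpolant shows that
$$\|y-f\|_n\ge1/2\quad\Longrightarrow\quad\lambda\ge c\,\delta^{1/L}.\tag{15}$$
By (14), the premise holds here. Optimality of the output bias gives $P_nh=P_n\epsilon$. With Lemma 3(i), this yields $\max_i|h(x_i)|\le C\sqrt{\log p}$.

If $N<1/8$, then $\|h\|_n\ge1/2$, so $P_n|h|\ge c/\sqrt{\log p}$. Otherwise, the identities in Lemma 5 and (12), together with Lemma 3(ii), give
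$$c\,\delta^{1/L}\le\lambda N^{1/L}\le C\delta+C\sqrt{\log p}\;P_n|h|.$$
In both cases, $P_n\min\{|h|,1\}\ge c\,\delta^{1/L}/\log p$. Lemma 3(iii) transfers this to a fresh point with a loss of $C\delta$, which is negligible.

*Part (b), when $N\ge2$.* First, $\delta N\ge c$. If $\|y-f\|_n<1/2$, this follows from $G\ge1/4$ in (14). Otherwise, (14) and (15) give $c(\delta N)^{1/L}\le C\delta N$, which implies the same bound.

We now show that this much memorization harms the test error. Let $\zeta$ denote any quantity that can be made arbitrarily small by taking $\gamma$ large in terms of $L$, and then $n$ large.

*Step 1: two sharp estimates.* By (7), $|\langle\epsilon,u\rangle_n|\le(1+\zeta)\delta$ for all $u\in\mathcal U_L$. We also claim that $\epsilon=X\theta^\circ$ for some $\theta^\circ$ with $\|\theta^\circ\|_1\le(1+\zeta)/\delta$.

Indeed, at least $n^2$ columns have inner product at least $\sqrt{2\log(p/n^3)}$ with $\epsilon/\|\epsilon\|_2$. Average the first $n^2$ of them. Their components orthogonal to $\epsilon$ are independent of this selection, so the orthogonal component of the average has norm at most $2/\sqrt n$. Cancel it using (13), at ℓ1 cost $o(1)$, and rescale. This proves the claim.

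*Step 2: the network is nearly a chain.* We have $N\le1+\|\theta^\circ\|_1$, since otherwise a linear interpolant would be strictly better. Hence $\alpha=(N-1)/\|\theta^\circ\|_1$ lies in $[c,1]$. A chain reproduces $f^*+\alpha\epsilon$ at cost at most $N$, so $\|\epsilon-h\|_n\le(1-\alpha)\|\epsilon\|_n$. Cauchy–Schwarz and expansion of the square give
$$\langle\epsilon,h\rangle_n\ge\alpha\|\epsilon\|_n^2\ge\delta N-\zeta,\qquad \|h-\alpha\epsilon\|_n^2\le2\big(\langle\epsilon,h\rangle_n-\alpha\|\epsilon\|_n^2\big).$$

By Lemmas 1 and 2, $h-h(0)\in(N-D/2+1)\,\mathcal U_L$. Also $|h(0)|\le|P_n\epsilon|+2(N+1)$ and $|P_n\epsilon|\le\zeta\delta$. Step 1 therefore gives $\langle\epsilon,h\rangle_n\le\delta(N-D/2)+\zeta$. We conclude that
$$\delta D\le\zeta,\qquad\delta\Gamma\le\zeta,\qquad\|h-\alpha\epsilon\|_n\le\zeta.\tag{16}$$

*Step 3: accurate predictions come from an active spine.* In (5), hold the $g_l$ fixed and send $z_0$ to $-\infty$ or $+\infty$. Call the resulting outputs $f_-$ and $f_+$. By monotonicity, $f_-\le f\le f_+$, and $f$ equals one of them whenever a spine unit is inactive.

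Each of $f_\pm$ is either identically infinite or a constant plus an element of $\Gamma\,\mathcal U_L$. To see this, start the induction of Lemma 2 at the first layer that saturates.

The samples with $\epsilon_i\le-1$ form an independent Gaussian subsample of size at least $n/10$. By (16), $f_--f^*\le h\le-\alpha/2$ on all but a fraction $\zeta$ of it. If $f_-$ is finite, apply Lemma 3(iii) to this subsample, with $f_--f^*\in\Gamma\,\mathcal U_L+\mathcal V$ and level $\alpha/2$. We obtain $P(|f_--f^*|<\alpha/4)\le\zeta$, which is trivial if $f_-$ is infinite. The samples with $\epsilon_i\ge1$ give the same bound for $f_+$.

*Step 4: the spine vector is large and sparse.* The first-layer weights of the spine have minimum ℓ1 norm among all vectors with the same image under $X$. Linear programming duality gives $z\in\mathbb R^n$ with $|\langle X_j,z\rangle|=1$ on their support. Almost surely no $z$ satisfies more than $n$ such equations. So the support $T$ of $\theta$ has size at most $n$.

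Suppose that $0<B\le\alpha/4$ and $P(|h|\ge B)\le1/2$. Step 3 gives $\iota\le\zeta$ in Lemma 4. By (16),
$$N/2\le(1-\iota)(N-D)-\Gamma-1\le\|(\beta-\theta^*)_T\|_1\le2B\sqrt n .$$
Thus $B\ge c/\sqrt{\log p}$. With a smaller constant, we conclude that $|h|\ge c/\sqrt{\log p}$ with probability more than $1/2$. This is stronger than (b). ∎

## Conclusions

For sparse Gaussian regression under a compatibility condition, excess width costs a globally optimal Deep net nothing in our error bound, provided that its ℓ1 norm is raised to the power of its depth. With a strong enough signal, the network also reduces itself to an interpretable model: a clipped weighted Lasso. The customary additive penalty does not have this guarantee. On our one-sparse benchmark, depth divides its convergence exponent, however the penalty parameter is tuned.

These results concern global minimizers. They do not describe the solutions reached by Adam with early stopping, which He et al. (2019) used. It remains open whether gradient methods find the collapsed minimizer of (2), and whether the test error bound in Theorem 3(b) holds for every $\gamma\ge2$.

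## References

Barron, A. R., and Klusowski, J. M. 2018. Approximation and estimation for high-dimensional deep learning networks. *arXiv:1809.03090*.

Bickel, P. J.; Ritov, Y.; and Tsybakov, A. B. 2009. Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics* 37(4):1705–1732.

Chatterji, N. S., and Long, P. M. 2022. Foolish crowds support benign overfitting. *Journal of Machine Learning Research* 23.

Del Grande, L.; Brune, C.; and Carioni, M. 2026. A dual certificate approach to sparsity in infinite-width shallow neural networks. *arXiv:2603.17785*.

Foucart, S., and Rauhut, H. 2013. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Golowich, N.; Rakhlin, A.; and Shamir, O. 2018. Size-independent sample complexity of neural networks. In *COLT*.

He, S.; Li, X.; Sivakumar, V.; and Banerjee, A. 2019. Interpretable predictive modeling for climate variables with weighted Lasso. In *AAAI*.

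Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Li, G.; Wang, G.; and Ding, J. 2023. Provable identifiability of two-layer ReLU neural networks via LASSO regularization. *IEEE Transactions on Information Theory* 69.

Nakhleh, J., and Nowak, R. D. 2025. Global minimizers of ℓp-regularized objectives yield the sparsest ReLU neural networks. In *NeurIPS*.

Neyshabur, B.; Tomioka, R.; and Srebro, N. 2015. Norm-based capacity control in neural networks. In *COLT*.

Ng, A. Y. 2004. Feature selection, L1 vs. L2 regularization, and rotational invariance. In *ICML*.

Schmidt-Hieber, J. 2020. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics* 48(4):1875–1897.

Taheri, M.; Xie, F.; and Lederer, J. 2021. Statistical guarantees for regularized neural networks. *Neural Networks* 142:148–161.

Wang, Y.; Hua, Y.; Candès, E.; and Pilanci, M. 2022. Overparameterized ReLU neural networks learn the simplest models: Neural isometry and exact recovery. *arXiv:2209.15265*.

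Zhang, K., and Wang, Y.-X. 2023. Deep learning meets nonparametric regression: Are weight-decayed DNNs locally adaptive? In *ICLR*.

Ziyin, L.; Li, B.; and Meng, X. 2022. Exact solutions of a deep linear network. In *NeurIPS*.
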